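\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\widetilde O}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\stat}[1]{\smallskip\noindent\textsc{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Logarithmic Capacity of the Discrete-Time Nonlinear Fibre Channel with Gaussian Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Once deterministic Kerr distortion is compensated, the mixing of signal with amplifier noise is expected to limit the data rate of an optical fibre. Sorokina, Sygletos and Turitsyn studied this effect in a discrete-time model with distance-dependent four-wave mixing. Their first-order analysis gives an analytical lower bound that levels off at high power $S$. Here we treat that model without any expansion, for Gaussian pulses and piecewise smooth dispersion and power profiles. When all coupling coefficients are kept, we prove that the capacity per symbol at infinite block length is of order $\log S$. For any fixed, sufficiently wide memory window it grows at least as $\log S/\log\log S$. The logarithmic rate is reached by placing ring constellations in the tails of strong pump pulses that stay stable along the whole link. The results are asymptotic in $S$ and concern the discrete-time model, not the waveform channel.
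\end{abstract}
\maketitle

Whether Kerr nonlinearity puts a ceiling on the capacity of a fibre is a basic question of optical communication. Rates computed for Gaussian inputs peak and then fall \cite{Ess}. Keeping track of the channel memory replaces the fall by a plateau \cite{Agrell}. Sorokina, Sygletos and Turitsyn \cite{SST} reached a similar conclusion for signal-noise interaction, using inputs concentrated near concentric rings, which they named ripple distributions. They also reported further growth numerically. Their bounds rest on a first-order expansion of a nonlinear discrete-time model. Approximate models can give unbounded rates \cite{SF}, but their high-power behaviour may differ from that of the channel they approximate \cite{KDA}.

Less is known without expansions. Cascades that conserve energy and volume obey the upper bound $\log(1+\mathrm{SNR})$ \cite{KYK}. Growth as $\frac12\log S$ is achievable in the dispersionless per-sample channel \cite{Tur} and in the continuous-space split-step model with a fixed number of samples \cite{SY}. In both, the nonlinearity only rotates the phase of each sample. With a fixed step size, the lossless split-step model with $d$ samples has pre-log $1/(2d)$, which vanishes for long blocks \cite{You}. In the model of \cite{SST} the nonlinearity itself moves energy between symbols, at a rate proportional to $S$ and with coefficients that change along the fibre. None of these results decides whether its capacity is bounded.

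Here we show that, for Gaussian pulses and a sufficiently wide memory window, it is unbounded. With full memory it has the same order $\log S$ as a linear channel. The model has an explicit localized solution which is stable for every degree of pulse overlap, and which we use as a pump. Through cross-phase modulation, the pump gives the slots in its tail widely different rotation rates. Four-wave mixing among these slots is then not phase matched, so the radii of rings written there survive.

\head{Discrete-Time Channel Model with Memory.} A block of $d$ symbols propagates over $0\le z\le L$ according to Eq.~(2) of \cite{SST}, which we write as
\begin{equation}\label{model}
dY_k=i\sum_{|m|,|n|\le M}C_{mn}(z)\,Y_{k+m}Y_{k+n}Y^*_{k+m+n}\,dz+\sigma(z)\,dW_k,\qquad 1\le k\le d.
\end{equation}
Here $Y_k=0$ outside the block, and $M\le\infty$ is the memory window. The $W_k$ are independent standard complex Brownian motions. The profile $\sigma$ is bounded, with noise power $N=\int_0^L\sigma^2dz>0$. The input is $\mathbf X=\mathbf Y(0)$, and the capacity in nats per symbol is
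\[
\mathcal C(S)=\liminf_{d\to\infty}\frac1d\sup_{\mathbb E\|\mathbf X\|^2\le dS}I(\mathbf X;\mathbf Y(L)).
\]

\head{Coupling Matrix.} For pulses $e^{-t^2/2T_0^2}$ with spacing $T$, the integral in Eq.~(3) of \cite{SST} is Gaussian (compare \cite{MCS}). It gives
\begin{equation}\label{C}
C_{mn}(z)=g(z)\,e^{-a(z)(m^2+n^2)+ib(z)mn}.
\end{equation}
With accumulated dispersion $s=T_0^{-2}\int_0^z\beta_2$, one has $a=T^2/[2T_0^2(1+s^2)]$ and $b=2as$. The factor $g$ is proportional to the Kerr coefficient, the signal power profile and $(1+s^2)^{-1/2}$. We use only the following assumption.

\stat{Assumption.} The link consists of finitely many sections. On each closed section $a,b,g$ are smooth and $a,g>0$. The functions $a$ and $b$ are continuous on $[0,L]$.

This covers lossy multi-span links with any piecewise smooth dispersion map. We write $[a_-,a_+]$ for the range of $a$.

\stat{Theorem.} \emph{Fix a channel (\ref{model}), (\ref{C}) that satisfies the Assumption.}

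\emph{(a) If $M=\infty$, there is $c>0$ such that, for all large $S$,}
\[
c\log S\le\mathcal C(S)\le\log(1+S/N).
\]

\emph{(b) There is $M_0$, depending only on $a_\pm$, such that for each finite $M\ge M_0$ there is $c>0$ with $\mathcal C(S)\ge c\log S/\log\log S$ for all large $S$.}

\smallskip
We will need one identity. Since $C_{mn}=C_{nm}=C_{-m,n}^*$, the nonlinear drift of $\sum_k\psi_k|Y_k|^2$, for real weights $\psi$, equals
\begin{equation}\label{flux}
\frac i2\sum_{k,m,n}(\psi_k+\psi_{k+m+n}-\psi_{k+m}-\psi_{k+n})\,C_{mn}Y_k^*Y_{k+m+n}^*Y_{k+m}Y_{k+n}.
\end{equation}
The bracket is at most $|mn|$ times the largest second difference of $\psi$ in modulus. In particular the nonlinearity conserves the energy and its first moment, so (\ref{model}) has global solutions.

Below, $c$, $C$ and the constants in $O(\cdot)$ may depend on the channel, but not on $S$, $d$ or the input. We write $\tO(X)$ for $O(S^{o(1)}X)$. The inner product of square-summable sequences is $(\cdot,\cdot)$.

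\head{Signal-Signal Interactions.} Put the origin midway between two slots, so that slots are labelled by $x\in\mathbb Z+\frac12$. The substitution $Y_x=S^{1/2}e^{ibx^2/2}u_x$ removes the phase in (\ref{C}) and leaves the cubic map
\[
F(u)_x=\sum_{m,n}e^{-a(m^2+n^2)}u_{x+m}u_{x+n}u^*_{x+m+n},\qquad H(u)=\tfrac12(u,F(u)),\qquad dH=2\re(F,du).
\]
For $M=\infty$ this is the nonlinearity of the lowest Landau level equation on a strip. Its stationary waves are studied in \cite{GST}, and the Gaussian wave on the plane is known to be stable \cite{GGT}. We claim no priority for the profile below. What we need is a frequency gap for every $a$.

The map $F$ commutes with the group $\Gamma$ of multipliers $e^{i(\theta+\theta'x)}$. Suppose that $\phi$ is real and $F(\phi)=\Lambda\phi$, where $\Lambda_x=\omega+\beta x$. Then $dF(\phi)w=2Kw+Jw^*$, with real symmetric matrices
\[
K_{x,x+m}=\sum_ne^{-a(m^2+n^2)}\phi_{x+n}\phi_{x+m+n},\qquad J_{xx'}=\sum_{m+n=x'-x}e^{-a(m^2+n^2)}\phi_{x+m}\phi_{x+n}.
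\]
Put $\cL_\pm=\Lambda-2K\mp J$. The symmetry gives $\cL_-\phi=\cL_-(x\phi)=0$. Let $\Pi$ be the orthogonal projection onto $\{\phi,x\phi\}^\perp$. When $\cL_\pm$ are positive on its range, the \emph{internal frequencies} $\nu$ are the square roots of the spectrum of $\cL_-^{1/2}\cL_+\cL_-^{1/2}$ there.

For $M=\infty$, $H$ is a positive multiple of $\int_0^{2\pi}\!\int_{\mathbb R}|\sum_xu_xe^{ix\theta-a(t-x)^2}|^4dt\,d\theta$. It is therefore convex, which means that
\begin{equation}\label{convex}
2K\pm J\ge0.
\end{equation}

\stat{Lemma 1.} \emph{Let $M=\infty$ and $a>0$. Then $\phi_x=e^{-ax^2}$ solves $F(\phi)=\omega\phi$ with $\omega>0$. The forms $\cL_\pm$ are strictly positive on the range of $\Pi$, and $\inf\nu>\omega/2$. Moreover $\cL_+$ is invertible and $(x\phi,\cL_+^{-1}x\phi)<0$.}

\emph{Proof.} Put $q=e^{-a}$, $\theta_3(q)=\sum_nq^{n^2}$ and $\theta_4(q)=\sum_n(-1)^nq^{n^2}$; an omitted argument is $q$. Let $\langle\cdot\rangle$ be the average with weights $\phi_x^2/Z$, where $Z=2q^{1/2}(1+q^4+q^{12}+\cdots)$. Define
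\[
\chi_x=\sin\pi x=\pm1,\qquad r=\theta_4/\theta_3,\qquad\mu=\langle\chi x\rangle,\qquad\vartheta=\mu^2/\langle x^2\rangle.
\]
Jacobi's identities $\theta_1'=\theta_2\theta_3\theta_4$ and $\theta_3(q)\theta_4(q)=\theta_4(q^2)^2$ \cite{WW} give $\mu=\frac12\theta_4(q^4)^2$. The product formula shows that $\theta_4$ decreases with $q$. Hence $r$, $\mu$ and $\vartheta$ increase with $a$.

For $x'=x+m+n$ we have $m^2+n^2+(x+m)^2+(x+n)^2=x^2+x'^2+(m-n)^2$, and $m-n$ runs over the integers with the parity of $x'-x$. Therefore
\[
J_{xx'}=\tfrac12(\theta_3+\chi_x\chi_{x'}\theta_4)\phi_x\phi_{x'}.
\]
Since $F(\phi)=J\phi$, the profile is stationary with $\omega=\omega(a)=\theta_3Z/2$. The only other nonzero eigenvalue of $J$ is $r\omega$, with the odd eigenvector $\chi\phi$. The same substitution, with $2(x+m)=x+x'+(m-n)$, gives
\begin{equation}\label{Kx2}
K(x^2\phi)=\omega\left(\tfrac14x^2+\tfrac12r\mu\chi x+\mathrm{const}\right)\phi.
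\end{equation}
Also $K\phi=\omega\phi$, and $K\ge0$ by (\ref{convex}). Direct summation gives $\sum_xK_{xx}=2\omega(a)$ and $\sum_xK_{x,-x}=2\omega(3a)$. So $K/\omega$ has trace $1+t$ on even sequences and $1-t$ on odd ones, where
\[
t=\frac{\omega(3a)}{\omega(a)}=\frac{q\,\theta_3(q^3)(1+q^{12}+\cdots)}{\theta_3(q)(1+q^4+\cdots)}=\frac{\Theta(v)}{3\Theta(v^3)},\qquad v=e^{-\pi^2/6a},\quad\Theta(v)=\theta_3(v^2)\theta_4(v).
\]
The last form comes from Poisson summation. We have $(1+2v^2)(1-2v)\le\Theta(v)\le\theta_4(v^2)^2\le1$. Hence $t\ge t_0:=\frac13(1+2v^2)(1-2v)$, and $t_0$ decreases with $a$. A few terms of the series give
\begin{align*}
a=0.8:&\quad2t_0>0.512,\quad0.091<r<0.092,\quad\vartheta>0.54;\\
a=0.9:&\quad2t_0>0.475,\quad0.128<r<0.130,\quad\vartheta>0.65;\\
a=1.0:&\quad2t_0>0.439,\quad\theta_3<1.773.
\end{align*}

\emph{Even sequences orthogonal to $\phi$.} Here $J=0$, so we must show that the eigenvalues of $\hat K=K/\omega$ lie below $\frac14$. Their sum is $t$. For $a\ge0.9$ we have $q<0.41$, so $4q\theta_3(q^3)\le4q+8q^4+12q^{13}<1+2q+2q^4$. Thus $t<\frac14$.

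For $a\le0.9$ we use Temple's argument. If one eigenvalue is at least $\frac14$, the others are at most $t-\frac14$. Since $t\le1/[3(1-2v^3)]<0.34$, it follows that $(\hat K-\frac14)(\hat K-t+\frac14)\ge0$. Test this on $(x^2-\langle x^2\rangle)\phi$, and use (\ref{Kx2}) and $\mu':=d\mu/da=-2\operatorname{Cov}(x^2,\chi x)$. The result is
\begin{equation}\label{temple}
r\langle x^2\rangle\ge r\operatorname{Var}(\chi x)\ge(\tfrac12-t)\,\mu'/\mu.
\end{equation}
Poisson summation gives $Z=\sqrt{\pi/2a}\,\theta_4(v^3)$ and $\theta_4(q^4)=\sqrt{\pi/4a}\sum_xe^{-\pi^2x^2/4a}$. Taking logarithmic derivatives,
\[
a\langle x^2\rangle\le\frac14+\frac{\pi^2}{2a}\,\frac{v^3}{1-2v^3}<0.28,\qquad\frac{a\mu'}{\mu}\ge\frac{\pi^2}{8a}-1>0.37.
\]
So (\ref{temple}) would give $0.13\cdot0.28\ge0.16\cdot0.37$, which is false.

\emph{Odd sequences orthogonal to $x\phi$.} On odd sequences $2K-J$ is nonnegative and has trace $\omega(2-2t-r)$. It has the eigenvector $x\phi$ with eigenvalue $\omega$. Also $\cL_+=\cL_--2J$. On the complement of $x\phi$ we therefore have $\cL_\pm\ge\omega l_\pm$, where
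\[
l_-=2t+r,\qquad l_+=l_--2r(1-\vartheta).
\]
It suffices to show that $l_-l_+>\frac14$. For $a\le0.8$ the product is at least $4t^2-r^2>0.253$. On $[0.8,0.9]$ it exceeds $0.566\cdot0.475$, and on $[0.9,1]$ it exceeds $0.567\cdot0.477$. For $a\ge1$ we have $t\ge q/\theta_3$, so $l_-\ge1/\theta_3$. In that range also $1-\vartheta\le\langle(\chi-2x)^2\rangle\le16q^4$ and $q^4\theta_4\le q^4(1-2q)+2q^8<0.006$. Hence $l_-l_+\ge0.808/\theta_3^2>0.257$.

Finally, $\cL_+\phi=-2\omega\phi$ and $(x\phi,\cL_+x\phi)=-2(x\phi,Jx\phi)<0$. Since $\cL_+$ is strictly positive on the range of $\Pi$, its Schur complement in the direction $x\phi$ is negative. This proves the last assertion. \done

\smallskip
We now restrict $F$ to a \emph{cell} $|x|<\ell$, with $\ell$ an integer, and to the window $M$. Write $p=(E,Q)$, where $E=\sum|u_x|^2$ and $Q=\sum x|u_x|^2$.

\stat{Lemma 2.} \emph{There is $M_0$ such that the following holds for $M_0\le M\le\infty$ and large $\ell$. For $a\in[a_-,a_+]$, $E\in[\frac12,3]$ and $|Q|\le\ell^{-3}$, there is a real solution $\phi(a,p)$ of $F(\phi)=(\omega+\beta x)\phi$ with these values of $E$ and $Q$. The functions $\omega$, $\beta$, $e^{2ax^2/3}\phi_x$ and each of their derivatives in $(a,p)$ are bounded uniformly in $x$ and $\ell$. The quantities $\omega$, $\phi_{\pm1/2}$ and $\beta/Q$ lie between $c$ and $C$. On the range of $\Pi$ we have $\cL_\pm\ge c$ and $\nu\ge\omega/2+c$.}

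\emph{Proof.} Put $\phi_x=e^{-2ax^2/3}h_x$ with $h$ real and bounded. The equation becomes
\[
h_x=(\omega+\beta x)^{-1}\sum_{m,n}e^{-a\mathcal Q}\,h_{x+m}h_{x+n}h_{x+m+n},
\]
with the terms outside the cell or the window deleted. Here
\[
\mathcal Q=m^2+n^2+\tfrac23\left[(x+m)^2+(x+n)^2+(x+m+n)^2-x^2\right].
\]
This form is positive definite, since its minimum over real $m,n$ is $4x^2/27$.

Let $|\beta|\le\ell^{-2}$ and keep $\omega$ in a compact subset of $(0,\infty)$. As $\ell,M\to\infty$, the right side and each of its derivatives converge uniformly on bounded sets. The limiting equation is solved by a multiple of the Gaussian. Its linearization is the identity minus a compact operator, is injective by Lemma 1, and is norm continuous in $(a,\omega)$. It therefore has a uniformly bounded inverse, and the implicit function theorem gives $\phi(a,\omega,\beta)$.

At $\beta=0$ this solution is even by uniqueness, so $Q=0$. The Jacobian $\partial(E,Q)/\partial(\omega,\beta)$ tends to the diagonal matrix with entries $E/\omega$ and $-2(x\phi,\cL_+^{-1}x\phi)$. Both are positive, so $p$ can serve as the parameter and $\beta/Q$ is bounded above and below. The spectral bounds persist because $\Pi$ and $\cL_\pm$, the latter extended by $\omega$ outside the cell, converge in norm. \done

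\smallskip
We call $\phi$ the \emph{pump}.

\head{Signal-Noise Interactions.} From now on $M\ge M_0$. Set
\[
\xi=\frac{a_-}{360a_+},\qquad\kappa=\frac{\xi}{100},\qquad\epsilon=\frac{\kappa}{20},\qquad\rho^2=S^{5\epsilon-1}.
\]
Take $\ell=\lceil C_0\sqrt{\log S}\rceil$ if $M=\infty$, and $\ell=\lceil C_0\log\log S\rceil$ otherwise. In both cases $e^{C\ell}=S^{o(1)}$.

Choose $C_0$ so large that $\sum_{|x|\ge\ell/4}|\phi_x|$ and the sum of the retained coefficients with $|m|+|n|\ge\ell/4$ are below $S^{-100}$. For finite $M$ this is possible because $\max_{|x|\ge k}|\phi_x|\le C\max_{|x|\ge k-2M}|\phi_x|^3$, which makes the tail doubly exponential. A nonlinear term is then negligible if it contains a pump factor and involves a slot at distance at least $\ell/2$ from the centre of that pump.

If $u_{\pm1/2}\ne0$, there is a unique $\gamma\in\Gamma$ such that $v=\gamma^{-1}u$ is positive at $x=\pm\frac12$. Put $w=v-\phi(a,p(u))$ and $y=(w_x)_{|x|>1/2}$. Let $\mathcal U$ be the set where $E\in[\frac12,3]$, $S^\kappa Q\in[\frac12,2]$ and $\|w\|\le S^{-1/4}$. On $\mathcal U$, $\beta$ is positive and of order $S^{-\kappa}$.

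The values $v_{\pm1/2}^2$ are determined linearly by $p$ and the other $|v_x|^2$. So $(\gamma,p,y)$ are coordinates on $\mathcal U$, each derivative of the coordinate change is $\tO(1)$, and $\|w\|\le C\|y\|$. Since $p(v)=p(\phi)$ and $\im w_{\pm1/2}=0$,
\begin{equation}\label{constr}
\|(1-\Pi)\re w\|\le C\ell\|w\|^2,\qquad\|\im w\|\le C\|\Pi\im w\|.
\end{equation}

The \emph{fast flow} $\dot u=iF(u)$, at fixed $a$, conserves $p$ and reads
\begin{equation}\label{fast}
\dot\gamma=i\lambda\gamma,\qquad\dot w=iF(v)-i\lambda v=\cL_-\im w-i\cL_+\re w-i(\lambda-\Lambda)\phi+O(\ell\|w\|^2).
\end{equation}
Here $\lambda_x$ is the affine function of $x$ that equals $\re F(v)_x/v_x$ at $x=\pm\frac12$, so $\lambda_x-\Lambda_x=O(|x|\,\|w\|)$. Let $\dot y=Ay$ be the linear part of this flow. By (\ref{constr}) it is boundedly similar to $\dot U=\cL_-V$, $\dot V=-\Pi\cL_+U$ on the range of $\Pi$. That system conserves the positive form $(U,\cL_+U)+(V,\cL_-V)$. Thus $A$ is diagonalizable with bounded condition number, and its eigenvalues are $\pm i\nu$.

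In a cell, the full equation is
\begin{equation}\label{cell}
du=\left[iSgF(u)-\tfrac i2b'x^2u+f\right]dz+S^{-1/2}\sigma\,dW,
\end{equation}
where $f$ collects the terms that involve a slot outside the cell. The \emph{slow terms} are the $b'$ term and the explicit dependence of a function on $z$. We call the cell \emph{quiet} when $u\in\mathcal U$, $\|w\|\le\rho$, $\|f\|\le\ell S\rho^3$, and $|f_x|\le S^{-10}$ for $|x|\le\ell/2$. The \emph{variance rate} of a process is the derivative of its quadratic variation.

The next lemma is an adiabatic form of the energy-momentum method \cite{GSS}.

\stat{Lemma 3.} \emph{On each section there is a function $D(z,u)$ on $\mathcal U$ with $cS\|w\|^2-1\le D\le CS\|w\|^2+1$. While the cell is quiet, $D$ has variance rate $\tO(S^{5\epsilon})$ and drift}
\[
2S\re(u,f)+O(\ell S\|w\|^2)+\tO(1).
\]

\emph{Proof.} Let $D_0=H(\phi)-H(v)$. Since $(v,\Lambda v)=(\phi,\Lambda\phi)$,
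\[
D_0=(\re w,\cL_+\re w)+(\im w,\cL_-\im w)+O(\|w\|^3).
\]
This is comparable to $\|w\|^2$ by (\ref{constr}) and Lemma 2. The fast flow conserves $D_0$ and $\omega$. Stationarity of $\phi$ gives $d_uD_0=2\re(\Lambda u-F(u),du)$ and $\partial_aD_0=\partial_aH(\phi)-\partial_aH(v)$. Hence the slow terms change $D_0$ at the rate $G(\phi)-G(v)$, where
\[
G(u)=a'\partial_aH(u)+dH(u)[-\tfrac i2b'x^2u].
\]
This is a $\Gamma$-invariant quartic form with coefficients $O((m^2+n^2)e^{-a(m^2+n^2)})$. So
\[
G(v)-G(\phi)=(G_1,\re w)+(G_2,\im w)+O(\|w\|^2),
\]
with bounded real vectors $G_1$ and $G_2=\Pi G_2$.

Solve $\cL_-B_1=G_2$ and $\Pi\cL_+B_2=-\Pi G_1$ in the range of $\Pi$, and put $B=(B_1,\re w)+(B_2,\im w)$. By (\ref{constr}) and (\ref{fast}), $\dot B=G(v)-G(\phi)+O(\ell\|w\|^2)$. Define $D=(SD_0+B/g)/\omega$. The terms of size $S\|w\|$ cancel, so the fast and slow terms together contribute $O(\ell S\|w\|^2)+\tO(1)$.

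For $|x|>\ell/2$ we have $u_x=O(\rho)$ and $F(u)_x=O(\rho^3)$. So $f$ contributes $2S\re(u,f)+\tO(\beta S^2\rho^4+S^2\rho^5+S\rho^3)$, and this error tends to zero. The first and second derivatives of $D$ in $u$ are $\tO(S\rho)$ and $\tO(S)$. This gives the variance rate and an It\^o correction $\tO(1)$. \done

\smallskip
For $M=\infty$, put $n_0=\lfloor(\log S/360a_+)^{1/2}\rfloor$ and enlarge $C_0$ so that $\ell>14n_0$. The \emph{data slots} are those with $3n_0<x<4n_0$, and their \emph{radii} are $r_x=S^{1/2}|w_x|$. We show that each radius is almost conserved. The use of frequency mismatch and normal forms to block energy exchange is familiar from oscillator chains \cite{DH}. Here resonances must be avoided at every $z$, while the frequencies sweep over powers of $S$.

\stat{Lemma 4.} \emph{Let $M=\infty$ and let $x$ be a data slot. On each section there is a function $\tilde r_x(z,u)$ which, while the cell is quiet, equals $r_x+O(1)$ and has drift and variance rate $\tO(1)$.}

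\emph{Proof.} Consider first any $x>n_0$ in the cell. Put $\delta_x=e^{-ax^2}=\tO(S^{-\xi})$ and $\eta=S^{-\xi/5}$. By (\ref{fast}),
\[
\dot y_x=-i\lambda_xy_x+iF(w)_x+iR_x,\qquad R_x=F(v)_x-F(w)_x-\lambda_x\phi_x.
\]
The function $R_x$ vanishes at $y=0$, and each of its terms contains a pump factor. Insert $|\phi_j|\le Ce^{-2aj^2/3}$ and minimize the exponents over real $m,n$. Each term of $R_x$ has a coefficient $O(\delta_x^{2/7})$. So $R_x$ and each of its derivatives in $(a,p,y)$ are $\tO(\delta_x^{1/4})$. Likewise row $x$ of $K$ is $\tO(\delta_x^{16/31})$, and row $x$ of $J$ is $\tO(\delta_x^{4/5})$.

\emph{Step 1: linear terms.} Treat $y$ and $y^*$ as independent variables. Let $e_x=\partial/\partial y_x$, and let $R_x^{(1)}$ be the linear part of $R_x$. Since $K$ and $J$ are symmetric, both the row $y_x\circ(A+i\Lambda_x)=iR_x^{(1)}$ and the column $(A+i\Lambda_x)e_x$ are $\tO(\delta_x^{16/31})=o(\beta)$. Hence, for every $x>n_0$, some internal frequency lies within $o(\beta)$ of $\Lambda_x$. Call it $\Lambda_x-\Omega_x$.

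By (\ref{convex}), $\cL_\pm\le\Lambda$. So $\cL_-^{1/2}\cL_+\cL_-^{1/2}\le\cL_-^{1/2}\Lambda\cL_-^{1/2}$, and the latter has the spectrum of $\Lambda^{1/2}\cL_-\Lambda^{1/2}\le\Lambda^2$. Thus the $j$th largest frequency is at most the $j$th largest $\Lambda_x$. Since $\beta>0$, all frequencies other than those just found are at most $\Lambda_{n_0-1/2}$. Each $\Lambda_x-\Omega_x$ is therefore simple and lies at least $\beta/2$ from the rest.

Spectral projection of $y_x$ gives the left eigenvector $y_x+P_1(y)$, where
\[
P_1=\frac1{2\pi}\oint_{|\alpha+i\Lambda_x|=\beta/4}\frac{R_x^{(1)}\circ(\alpha-A)^{-1}}{\alpha+i\Lambda_x}\,d\alpha=\tO(\delta_x^{16/31}/\beta).
\]
Each derivative in $(a,p)$ costs at most a factor $\tO(1/\beta)$. So the first three are $\tO(\delta_x^{1/4}\beta^{-4})=O(\eta)$. Evaluating the eigenvalue equation on $e_x$ gives
\[
\Omega_x\,[1+P_1(e_x)]=R_x^{(1)}(e_x)-iP_1\big((A+i\Lambda_x)e_x\big)=2K_{xx}+\tO(\delta_x^{32/31}/\beta).
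\]
The first equality shows that $\Omega_x$ and its first three derivatives are $\tO(\eta)$.

Now $K_{xx}=\sum_je^{-a(x-j)^2}\phi_j^2\ge c\delta_x$, and $\kappa<\xi/31$. Hence $\Omega_x=(2+o(1))K_{xx}$. On passing from $x$ to $x+1$, each term with $j<0.9x$ is multiplied by at most $e^{-0.2ax}$. The remaining terms total $O(\delta_x^{1.08})$. It follows that
\begin{equation}\label{ladder}
0<\Omega_{x+1}\le\tfrac14\Omega_x,\qquad\Omega_x\ge cS^{-1/10}\qquad(n_0<x<6n_0).
\end{equation}

\emph{Step 2: quadratic terms.} From here on $n_0<x<6n_0$. Put $\zeta_x=\gamma_x(y_x+P_1+P_2)$, where the quadratic form $P_2(y)$ solves
\[
i(\Lambda_x-\Omega_x)P_2+dP_2[Ay]=-\big[iR_x+i\lambda_xP_1+P_1(\dot y)\big]_{\text{quadratic part}}.
\]
The operator on the left has eigenvalues $i(\Lambda_x-\Omega_x\pm\nu\pm\nu')$. They are bounded away from zero, because $\Lambda_x-\Omega_x=\omega+o(1)$ and $\omega/2+c\le\nu,\nu'\le\omega+o(1)$. This is where the gap of Lemma 1 is needed. Thus $P_2$ and its first three derivatives are $\tO(\eta)$, and
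\[
\dot\zeta_x=i\Omega_x\zeta_x+iF(\gamma w)_x+\tO(\eta\rho^3).
\]

\emph{Step 3: slow terms and noise.} The difference $\zeta_x-u_x=\gamma_x(P_1+P_2-\phi_x)$ and its first three derivatives are $\tO(\eta)$. By $\Gamma$-covariance, the slow terms therefore contribute $-\frac i2b'x^2\zeta_x+\gamma_xh(z,p)+\tO(\eta\rho)$, where $h$ and its first two derivatives are $\tO(\eta)$. We cancel $h$ by adding $i\gamma_xh/[Sg(\Lambda_x-\Omega_x)]$ to $\zeta_x$. The force contributes $f_x+\tO(\eta\|f\|)$, and the It\^o correction is $\tO(\eta/S)$.

The corrected variable satisfies $\zeta_x=\gamma_xw_x+\tO(\eta\rho)$. It has variance rate $\tO(1/S)$ and drift
\begin{equation}\label{zeta}
i(Sg\Omega_x-\tfrac12b'x^2)\zeta_x+iSgF(\gamma w)_x+\tO(\eta S\rho^3).
\end{equation}

\emph{Step 4: four-wave mixing.} Now let $x$ be a data slot. Up to $\tO(\eta\rho^3)$, we may restrict $F(\gamma w)_x$ to $|m|,|n|\le n_0$ and replace $\gamma w$ by $\zeta$. Put
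\[
T_{mn}=e^{-a(m^2+n^2)}\zeta_x^*\zeta_{x+m+n}^*\zeta_{x+m}\zeta_{x+n},\qquad\Delta_{mn}=\Omega_{x+m}+\Omega_{x+n}-\Omega_x-\Omega_{x+m+n}.
\]
The drift of $S|\zeta_x|^2$ is $-2S^2g\sum\im T_{mn}+\tO(1+\eta S^2\rho^4)$, and $\eta S^2\rho^4\to0$.

If $mn=0$, then $T_{mn}$ is real. If $mn\ne0$, the smallest of the four indices occurs in $\Delta_{mn}$ with one sign only. Then (\ref{ladder}) gives $|\Delta_{mn}|\ge cS^{-1/10}$. By (\ref{zeta}), $T_{mn}/\Delta_{mn}$ has drift $iSgT_{mn}+\tO(S^{1.3}\rho^6)$. This error includes the variation of $\Delta_{mn}$ with $a$ and $p$. Hence
\[
I_x=S|\zeta_x|^2-2S\sum_{0<|m|,|n|\le n_0}\re\frac{T_{mn}}{\Delta_{mn}}=S|\zeta_x|^2+o(1)
\]
has drift $\tO(1+S^{2.3}\rho^6)=\tO(1)$ and variance rate $\tO(1+I_x)$. Take $\tilde r_x=(1+I_x)^{1/2}$. \done

\head{Long Blocks.} At fixed $S$, a long block contains rare large noise events. We must show that their damage stays local, and that stray energy does not pile up beside a typical cell.

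Let $n_1=\lceil S^{3\epsilon}\rceil$. A \emph{frame} consists of $n_1$ adjacent cells. Fill the block from the left with as many frames as fit, separated by \emph{guards} of $n_1$ slots. An input is \emph{admissible} if it vanishes outside the frames and each cell has
\[
u\in\mathcal U,\qquad E\in[1,2],\qquad Q=S^{-\kappa},\qquad S\|w\|^2\le\ell^2S^\epsilon.
\]
An event is \emph{overwhelming} if it fails with probability $O(S^{-k})$ for every $k$, uniformly in $d$, the position in the block and the admissible input. By the exponential martingale inequality, a continuous martingale started at zero with quadratic variation at most $V$ stays below $S^{\epsilon/8}\sqrt V$ in modulus on an overwhelming event.

\stat{Lemma 5.} \emph{For an admissible input and any given cell, the following event is overwhelming. The output lies in $\mathcal U$, $|p(L)-p(0)|<S^{-1/3}$, and, if $M=\infty$, $|r_x(L)-r_x(0)|<\frac12S^{\epsilon/4}$ in every data slot.}

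\emph{Proof. Step 1: a crude bound.} We argue in the spirit of \cite{FD}. Fix a slot $k_0$. For $R=S^2,4S^2,16S^2,\dots$ put $\mathcal E(R)=\sup_z\sum_{|k-k_0|\le R}|Y_k|^2$. Apply (\ref{flux}) with a cutoff $\psi$ that equals $1$ within distance $R$ of $k_0$, vanishes beyond $2R$, and has second differences $O(R^{-2})$.

Initially $\sum\psi_k|Y_k|^2\le10SR$, and the It\^o term adds $O(R)$. The martingale part has quadratic variation at most $2N\sup_z\sum\psi_k|Y_k|^2$. So it stays below $R+\frac12\sup_z\sum\psi_k|Y_k|^2$, except with probability $e^{-R/2N}$. Using the Gaussian decay of $C_{mn}$ for distant slots, we find on an overwhelming event that, for all these $R$,
\[
\mathcal E(R)\le25SR+CR^{-2}\sum_{j\ge1}32^{-j}\mathcal E(4^jR)^2.
\]
For $R\ge d$ the last term is absent. Downward induction gives $\mathcal E(R)\le30SR$. In particular
\begin{equation}\label{crude}
|Y_k(z)|^2<S^4(1+|k-k_0|)\qquad\text{for all }k,z.
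\end{equation}

\emph{Step 2: one frame.} For frame $j$, choose weights $0\le\psi\le1$ with second differences $O(n_1^{-2})$. Let them equal $1$ on the frame and on the nearer half of each adjacent guard, and vanish beyond three quarters of those guards. For the first and last frames, let $\psi=1$ out to the end of the block. Put
\[
\Psi_j=S\sum_{\text{cells of frame }j}\|w\|^2+\sum_{k\text{ outside frames}}\psi_k|Y_k|^2.
\]
The frame is \emph{intact} while $\Psi_j<S^{5\epsilon}$ and its cells lie in $\mathcal U$ with $|p-p(0)|<S^{-1/3}$. Let $\tau_j$ be the first $z$ at which this fails, with $\tau_j=\infty$ if it never fails or there is no such frame. Let $z_j$ be the minimum of $L$, $\tau_{j-1}$, $\tau_j$, $\tau_{j+1}$ and the first failure of (\ref{crude}) for a fixed $k_0$ in frame $j$.

Before $z_j$, each slot of these three frames and of the guards between them holds its pump, if any, plus a residual of modulus at most $S^{1/2}\rho$. Slots farther away are negligible by (\ref{crude}). A term of $f$ involves slots on both sides of a cell boundary, so it is negligible if it contains a pump factor. Hence all cells of frame $j$ are quiet.

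Replace each $S\|w\|^2$ in $\Psi_j$ by the function $D$ of Lemma 3. The terms $2S\re(u,f)$ are exactly the nonlinear drifts of the cell energies. Together with the drift of the second sum they therefore add up to (\ref{flux}). Apart from negligible terms, this involves only guard slots, and it is $O(n_1^{-2}S^{10\epsilon})=O(S^{4\epsilon})$.

The remaining drift is $O(\ell\Psi_j)+\tO(n_1)$, and the initial value is $\tO(S^{4\epsilon})$. Different cells have independent noises, so the variance rate is $\tO(n_1S^{5\epsilon})=\tO(S^{8\epsilon})$. Apply Gronwall's inequality on each section in turn, recalling that $e^{C\ell}=S^{o(1)}$. By (\ref{cell}), $p$ has drift $\tO(S\rho^3)$ and variance rate $\tO(1/S)$. With Lemma 4 for the radii when $M=\infty$, we obtain on an overwhelming event, for $z\le z_j$,
\begin{equation}\label{improved}
\Psi_j=\tO(S^{4.2\epsilon}),\qquad p-p(0)=\tO(S^{8\epsilon-1/2}),\qquad r_x-r_x(0)=\tO(S^{\epsilon/8}).
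\end{equation}

\emph{Step 3: failures travel at finite speed.} Add to this event the bound (\ref{crude}). Add also the requirement that, on the support of $\psi$, all noise increments over distances up to $S^{-20}$ are below $S^{-9}$. The resulting event $\mathcal G_j$ is still overwhelming.

On $\mathcal G_j$, the drift of each $Y_k$ in that support is at most $S^7$. So $Y_k$ moves by less than $S^{-8}$ over a distance $S^{-20}$. By (\ref{improved}), the frame stays intact up to $\min(L,z_j+S^{-20})$. Thus, on $\mathcal G_j$,
\[
\tau_j\le L\quad\Longrightarrow\quad\min(\tau_{j-1},\tau_{j+1})\le\tau_j-S^{-20}.
\]
The intersection of the $\mathcal G_{j'}$ with $|j'-j|\le LS^{20}+3$ is overwhelming. On it, iterating the implication from any of $\tau_{j-1},\tau_j,\tau_{j+1}\le L$ would produce a negative failure distance. Hence $z_j=L$, and (\ref{improved}) proves the lemma. \done

\head{Ripple Distribution and Capacity Bounds.} We can now prove the Theorem.

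\emph{Lower bound in (a).} In every cell take $\gamma=1$ and $p=(1,S^{-\kappa})$. Set $y_x=0$ outside the data slots. In each data slot, independently, take
\[
S^{1/2}y_x=\alpha\,S^{\epsilon/4}e^{i\theta},\qquad\alpha\text{ uniform on }\{1,\dots,\lfloor S^{\epsilon/4}\rfloor\},\quad\theta\text{ uniform on }[0,2\pi).
\]
This is a ripple distribution with thin, equally spaced rings, centred on the tail of the pump. Every such input is admissible. Each cell has energy $S$, so the power constraint holds.

The receiver computes $r_x(L)$ from the output of the cell and picks the nearest ring. By Lemma 5 it errs with probability $o(1)$, uniformly in $d$. The ring indices are independent, so by Fano's inequality each contributes at least $(\epsilon/4-o(1))\log S$ to the mutual information. For large $d$, the data slots form a fraction at least $n_0/(3\ell)$ of the block. Since $n_0$ and $\ell$ are both of order $\sqrt{\log S}$,
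\[
\mathcal C(S)\ge\frac{n_0}{3\ell}\left(\frac\epsilon4-o(1)\right)\log S\ge c\log S.
\]

\emph{Lower bound in (b).} Take $\gamma=1$, $y=0$ and $Q=S^{-\kappa}$. Choose the cell energies $E$ independently and uniformly from a grid in $[1,2]$ with spacing $3S^{-1/3}$. By Lemma 5 the output energy identifies the level with error probability $o(1)$. Hence $\mathcal C(S)\ge(\frac13-o(1))\log S/(3\ell)$, and now $\ell=O(\log\log S)$.

\emph{Upper bound.} The argument of \cite{KYK} applies to any cascade on $\mathbb C^d$ that alternates norm- and volume-preserving diffeomorphisms with independent white circular Gaussian noise of total variance $N$ per component. Maximum entropy gives $h(\mathbf Y)\le d\log\pi e(S+N)$, and the entropy power inequality gives $h(\mathbf Y|\mathbf X)\ge d\log\pi eN$. The noiseless flow of (\ref{model}) is Hamiltonian and conserves the norm. Splitting (\ref{model}) into flow steps and noise steps therefore gives such a cascade. As the step size tends to zero, its output converges in probability to $\mathbf Y(L)$. Mutual information is lower semicontinuous, so $I(\mathbf X;\mathbf Y(L))\le d\log(1+S/N)$. \done

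\medskip
In conclusion, signal-noise interaction does not bound the capacity of the discrete-time model of \cite{SST} with Gaussian pulses and a sufficiently wide memory window. This holds with the nonlinearity kept exactly, the coupling varying along the link, and the block length taken to infinity first. With full memory the capacity has order $\log S$. Our constant is very small and the powers required are far above practical ones. The exact pre-log, the factor $\log\log S$ for a fixed window, narrow windows and other pulse shapes are not settled here, and we make no claim about the continuous-time equation.

\end{document}
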